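\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Sh}{\mathcal S}
\newcommand{\Op}{\mathcal T}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Minimax aggregation of overlapping specialists in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with specialists, that is, experts that may abstain, when most pairs of them are never active together. The usual regret bounds grow with the total number of specialists. For every graph of possible overlaps, we give a randomized polynomial-time algorithm that attains the minimax regret under the logarithmic loss, up to an arbitrarily small additive constant. This regret is at most $\log(e(\Delta+1))$ if each specialist overlaps at most $\Delta$ others, however many there are. When new experts keep arriving, we determine the minimax regret exactly in terms of two local parameters, and again attain it in polynomial time. The upper bounds hold for all exp-concave losses.

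The optimal weights are values of the independence polynomial near the boundary of Shearer's region for the Lov\'asz local lemma, where previous algorithms take time exponential in a power of the inverse distance to the boundary. Our main tool, the ``sketching trick'', approximates this polynomial on graphs of arbitrary degree, in time polynomial in the size of the graph, the inverse accuracy and the inverse distance. It also tests approximate membership in the region in polynomial time.
\end{abstract}

\section{Introduction}

Aggregation of specialists \citep{blum97,fss} is the standard way of combining forecasters that only speak on some of the rounds. The learner is compared with each specialist on the rounds where that specialist is active. For exp-concave losses, exponential weights achieve a regret of order $\log M$ against each of $M$ specialists.

\citet{mm} used this framework to let the set of experts grow. They showed (Section~4.2 and Appendix~B of their paper) that the prior need not be normalized, so that the regret only depends on the specialists that have been active so far. A specialist is still charged for all of these, including those it never meets. In a large ensemble, whose members are trained on different periods, places or subpopulations, most pairs never meet. One would like each specialist to pay only for its actual competitors.

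In this paper, we show that the best possible guarantees of this kind can be obtained in polynomial time, both for a fixed ensemble and for a growing one. Without computational constraints, a short argument shows that the normalization of the prior can be replaced by the condition of \citet{shearer} for the local lemma of \citet{el}. The difficulty is that the corresponding weights are alternating sums with exponentially many terms. They are \#P-hard to compute exactly, and we need them near the boundary of the region where known approximation methods apply. We resolve this with a new approximation scheme, which does not involve online learning and may be of independent interest.

\paragraph{Related work.}
The general guarantees for specialists that we know of \citep{fss,bm,cv,gsv,mm} depend on the size of the whole ensemble, or on a prior summed over it. This dependence carries over to applications such as multi-group learning \citep{bl,th}. Finer results exist for special activity patterns: \citet{akcv} characterize the achievable regrets on time intervals, and \citet{sam} treat experts that only leave, for a different notion of regret. Local lemmas have been applied to games by \citet{pegden}, under an ordering condition on the dependencies that we do not need.

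The properties of Shearer's region that we use are classical \citep{shearer,ss}. The independence polynomial can be approximated inside it by the deterministic methods of \citet{pr} and \citet{hsv}, which also handle complex arguments. At relative distance $\gamma$ from the boundary and with relative error $\gamma$, the latter takes time $(M/\gamma)^{O(\log\Delta/\sqrt\gamma)}$ on graphs of maximum degree $\Delta$. This bound is polynomial only when both $\Delta$ and $\gamma$ are constant. \citet{hsv} also prove the \#P-hardness mentioned above, give a subexponential test of approximate membership, and use the polynomial to guide a subexponential rounding algorithm for the local lemma. Our use of the polynomial as a potential is close to their rounding argument. Resampling algorithms \citep{mt,ks} find an outcome that avoids the bad events, but do not evaluate the polynomial of a general graph.

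Our scheme iterates the usual recursion on ratios, as in \citet{weitz} and \citet{hsv}. Representing each iterate by a population of samples is reminiscent of population dynamics \citep{mp}. It is closer still to the algorithm of \citet{acjr} for counting the words accepted by an automaton, in which one stored sample answers exponentially many queries.

\paragraph{Outline.}
Section~\ref{sec:overview} describes the setting and the results. Section~\ref{sec:prelim} identifies the weights that we need, and Section~\ref{sec:sketch} shows how to compute them. Section~\ref{sec:agg} derives the forecasting strategies, first for a fixed set of experts and then for a growing one. The lower bounds are in Appendix~\ref{ap:opt}.

\section{Overview of the results}\label{sec:overview}

Let $G$ be a graph on the set of specialists $V=\{1,\dots,M\}$, called the \emph{overlap graph}. At each step $t\geq1$, the environment chooses a nonempty clique $A_t$ of $G$, and each $i\in A_t$ outputs a prediction $x_{i,t}$ in a convex set $\mathcal X$. The learner predicts $x_t\in\mathcal X$, and the environment, having seen $x_t$, chooses the signal $y_t$. With $\ell_t=\ell(x_t,y_t)$ and $\ell_{i,t}=\ell(x_{i,t},y_t)$, the regret against $i$ is
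\[
R_{i,T}=\sum_{t\leq T\,:\,i\in A_t}(\ell_t-\ell_{i,t}).
\]
For instance, each specialist may cover a region of a feature space, with $G$ recording which regions intersect. Running times count operations on real numbers and elementary random draws.

\paragraph{Notations.}
We write $N_i$ for the set made of $i$ and its neighbors, $N_I=\bigcup_{i\in I}N_i$, and $\Delta$ for the maximum degree. For $U\subset V$, let
\[
Z_U(p)=\sum_{I\subset U,\ I\text{ independent}}(-1)^{|I|}\prod_{i\in I}p_i .
\]
\emph{Shearer's region} is $\Sh(G)=\{p\in\R_+^M: Z_U(p)>0\text{ for all }U\subset V\}$, and we set $p^*(G)=\sup\{z:z\one\in\Sh(G)\}$. For the complete graph, $\Sh(G)=\{p\in\R_+^M:\sum_ip_i<1\}$. Inequalities between vectors or functions are pointwise, and $\eps,\gamma,\delta$ always lie in $(0,1]$.

\paragraph{Loss function.}
The upper bounds hold under the following assumption. The lower bounds concern the logarithmic loss, for which $\eta=1$.

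\begin{assumption}
The loss is real-valued and $\eta$-exp-concave. Hence, whenever $x_t$ is the average of $(x_{i,t})_{i\in A_t}$ with positive weights $w_i$,
\begin{equation}\label{eq:exp}
\sum_{i\in A_t}w_i\,r_{i,t}\leq\sum_{i\in A_t}w_i,\qquad\text{where } r_{i,t}=e^{\eta(\ell_t-\ell_{i,t})}.
\end{equation}
\end{assumption}
\noindent We set $r_{i,t}=1$ for $i\notin A_t$.

\paragraph{Fixed set of specialists.}
Given any graph $G$, we achieve with probability at least $1-\delta$, for all $i$ and $T$,
\begin{equation}\label{eq:fixed}
\eta R_{i,T}\leq\log\frac1{p^*(G)}+\eps\leq\log\big(e(\Delta+1)\big)+\eps ,
\end{equation}
in time polynomial in $M$, $1/\eps$ and $\log(t/\delta)$ at step $t$ (Corollary~\ref{cor:minimax}). For every graph, $\log(1/p^*(G))$ is a lower bound for all strategies, efficient or not. More generally, every achievable vector of regret bounds is achieved within $\eps$ in polynomial time (Theorem~\ref{thm:local} and Proposition~\ref{prop:lb1}). By contrast, the usual specialist algorithm can have regret close to $\log M$ on a path, where $\Delta=2$ (Remark~\ref{rem:path}).

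\paragraph{Growing set of specialists.}
Suppose now that experts arrive over time, and that each declares on entry which earlier experts it may overlap. Assume that the earlier neighbors of an expert contain no independent set of size more than $a$, and that each expert gets at most $b$ later neighbors. Then we achieve
\begin{equation}\label{eq:growing}
\eta R_{i,T}\leq a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)+2\eps ,
\end{equation}
in time polynomial in $t$, $1/\eps$, $\log(1/\delta)$ and the current number of experts (Theorem~\ref{thm:growing}). The bound involves neither the horizon nor the number of experts, and it is optimal for all integers $a,b\geq1$ (Proposition~\ref{prop:lb2}).

\paragraph{The independence polynomial.}
Both results rest on Theorem~\ref{thm:sketch}. If $e^\gamma q\in\Sh(G)$, then $Z_V(q)$ can be approximated within a factor $e^\gamma$ in randomized time polynomial in $M$ and $1/\gamma$, with no assumption on the degrees. In the same time, one can distinguish $e^\gamma q\in\Sh(G)$ from $e^{-\gamma}q\notin\Sh(G)$.

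\section{Preliminary: staying in Shearer's region}\label{sec:prelim}

An independent set meets a clique $A$ in at most one point, so that
\begin{equation}\label{eq:clique}
Z_U(p)=Z_{U\setminus A}(p)-\sum_{i\in A\cap U}p_i\,Z_{U\setminus N_i}(p).
\end{equation}
Since $A\subset N_i$ for $i\in A$, the polynomial $Z_U$ is an affine function of $(p_i)_{i\in A}$. The following standard facts are proved in Appendix~\ref{ap:facts}.

\begin{lemma}\label{lem:basic}
Let $p\in\Sh(G)$.
\begin{itemize}
\item[(a)] We have $p_i<1$ for all $i$, and $Z_U(p)$ is nonincreasing in $U$.
\item[(b)] If $0\leq p'\leq p$, then $p'\in\Sh(G)$.
\item[(c)] If a segment of $\R_+^M$ starts at $p$ and leaves $\Sh(G)$, then at its first point outside $\Sh(G)$ we have $Z_V=0$ and $Z_U\geq0$ for all $U$.
\end{itemize}
\end{lemma}

Our strategies keep the vector $(\pi_ie^{\eta R_{i,t}})_i$ in $\Sh(G)$, up to a small discount. By Lemma~\ref{lem:basic}(a), this bounds every regret. The next result says which weights preserve this invariant.

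\begin{proposition}\label{prop:step}
Let $q\in\Sh(G)$ and let $A$ be a clique. For $i\in A$, let $w_i$ be within a factor $e^\gamma$ of $q_iZ_{V\setminus N_i}(q)$. Let $r\in\R_+^M$ satisfy $\sum_{i\in A}w_ir_i\leq\sum_{i\in A}w_i$, and $r_i=1$ for $i\notin A$. Then $(e^{-2\gamma}r_iq_i)_i\in\Sh(G)$.
\end{proposition}

\begin{proof}
Let $q'_i=e^{-2\gamma}r_iq_i$ for $i\in A$, and $q'_i=q_i$ otherwise. Then
\[
\sum_{i\in A}q'_iZ_{V\setminus N_i}(q)\leq e^{-\gamma}\sum_{i\in A}w_ir_i\leq e^{-\gamma}\sum_{i\in A}w_i\leq\sum_{i\in A}q_iZ_{V\setminus N_i}(q).
\]
By~\eqref{eq:clique}, $Z_V\geq Z_V(q)>0$ on the segment from $q$ to $q'$. Lemma~\ref{lem:basic}(c) gives $q'\in\Sh(G)$, and we conclude by Lemma~\ref{lem:basic}(b).
\end{proof}

For the complete graph $Z_{V\setminus N_i}=1$, and these are the weights of \citet{fss}.

\section{Computing the weights: the ``sketching trick''}\label{sec:sketch}

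\subsection{A recursion on ratios}

For $i\in V$ and $U\subset V$, let $F_i[p](U)=Z_{U\setminus\{i\}}(p)/Z_U(p)$. For $W\subset V$, write $W^{<j}=\{k\in W:k<j\}$. Removing the elements of $W$ one by one gives
\begin{equation}\label{eq:tel}
\frac{Z_{U\setminus W}(p)}{Z_U(p)}=\prod_{j\in W}F_j[p](U\setminus W^{<j}),
\end{equation}
and the choice $W=V$ expresses $1/Z_U(p)$ as a product of $M$ ratios. Given a family $H=(H_i)_{i\in V}$ of functions on the subsets of $V$, define
\[
(\Op_pH)_i(U)=1+p_i\,\one_{i\in U}\prod_{j\in N_i}H_j(U\setminus N_i^{<j}).
\]
Equation~\eqref{eq:clique} with $A=\{i\}$ and equation~\eqref{eq:tel} with $W=N_i$ show that $F[p]=\Op_pF[p]$. On nonnegative arguments, $\Op_pH$ is nondecreasing in $p$ and in $H$. Let $F^{(0)}[p]=1$ and $F^{(d)}[p]=\Op_pF^{(d-1)}[p]$. These iterates are polynomials in $p$ with nonnegative coefficients. The next lemma is essentially contained in \citet{ss}; we prove it in Appendix~\ref{ap:facts}.

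\begin{lemma}\label{lem:ratio}
\leavevmode
\begin{itemize}
\item[(a)] The Taylor series at $0$ of $p\mapsto F_i[p](U)$ has nonnegative coefficients, and agrees with $F^{(d)}_i[p](U)$ up to total degree $d$. If $p\in\Sh(G)$, it converges to $F_i[p](U)$; moreover $F^{(d)}[p]\leq F[p]$ and $F^{(d)}[p]\to F[p]$.
\item[(b)] If $p\in\Sh(G)$, the ratio~\eqref{eq:tel} is nondecreasing in $U$, and $Z_U(z)\neq0$ for every complex vector $z$ with $|z_i|\leq p_i$ for all $i$.
\item[(c)] If $e^{\gamma/2}p\in\Sh(G)$, then $1\leq F[p]\leq3/\gamma$.
\item[(d)] If $p\geq 0$ and $\Op_pH\leq H$ for some real-valued $H\geq1$, then $p\in\Sh(G)$. In particular, $p^*(G)\geq1/(e(\Delta+1))$.
\end{itemize}
\end{lemma}

\subsection{Sketching the iterates}

At distance $\gamma$ from the boundary, about $1/\gamma$ iterations suffice, up to logarithmic factors. However, unfolding the recursion takes time exponential in its depth, and tabulating an iterate takes $M2^M$ entries. We instead store a compressed version of the whole table.

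A \emph{sketch} is a finite list of pairs $(c,S)$, with $c\geq0$ and $S\subset V$. It represents the function $U\mapsto\sum_{(c,S)}c\,\one_{S\subset U}$, which is proportional to the probability that a random set is contained in $U$. The operator $\Op_p$ preserves this class of functions. Indeed, replacing $U$ by $U\setminus W$ amounts to discarding the sets that meet $W$, and multiplying functions amounts to taking the union of independent random sets. Products make the list much longer, so we subsample it. As there are only $2^M$ arguments $U$, polynomially many samples are accurate for all of them at once.

\begin{algorithm}[ht]
\caption{\textsc{Sketch}: approximation of the independence polynomial}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} graph $G$, vector $q\in\R_+^M$, accuracy $\gamma$, confidence $\delta$. Set
\[
\xi=\frac{\gamma^3}{120M^2},\qquad D=\Big\lceil\frac{2M}\gamma\log\frac{30M}{\gamma^2}\Big\rceil,\qquad K=\Big\lceil\frac{18}{\gamma^2\xi^2}\log\frac{2^{M+1}MD}{\delta}\Big\rceil .
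\]
\STATE \textbf{Initialization:} for each $i$, the sketch $\widehat F^{(0)}_i$ is the single pair $(1,\emptyset)$.
\FOR{$d=1,\dots,D$, and for each $i\in V$}
\STATE For $j\in N_i$, let $L_j$ be the list of pairs of $\widehat F^{(d-1)}_j$ whose set is disjoint from $N_i^{<j}$, and let $C_j\geq1$ be its total weight.
\STATE Set $C=q_i\prod_{j\in N_i}C_j$. If $1+C>3/\gamma$, stop and \textbf{reject}.
\STATE For $k=1,\dots,K$ and $j\in N_i$, independently draw a set $S_{j,k}$ from $L_j$, with probability proportional to its weight. Set $S_k=\{i\}\cup\bigcup_{j\in N_i}S_{j,k}$.
\STATE Let $\widehat F^{(d)}_i$ consist of $(1,\emptyset)$ and of the pairs $(C/K,S_k)$, $1\leq k\leq K$.
\ENDFOR
\STATE \textbf{Output:} the function $U\mapsto\widehat Z_U=1/\prod_{j\in V}\widehat F^{(D)}_j(U\setminus V^{<j})$.
\end{algorithmic}
\end{algorithm}

The sampling errors could in principle be amplified at each of the $D$ iterations. The proof rules this out by comparing them with a small change of the vector $q$.

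\begin{theorem}\label{thm:sketch}
On any input, \textsc{Sketch} runs in time $O(DKM^3)$, and each value $\widehat Z_U$ is then obtained in time $O(KM^2)$. Both are polynomial in $M$, $1/\gamma$ and $\log(1/\delta)$. With probability at least $1-\delta$, the following hold.
\begin{itemize}
\item[(a)] If $e^\gamma q\in\Sh(G)$, the algorithm does not reject, and $e^{-\gamma}Z_U(q)\leq\widehat Z_U\leq e^\gamma Z_U(q)$ for all $U\subset V$.
\item[(b)] If $e^{-\gamma}q\notin\Sh(G)$, the algorithm rejects.
\end{itemize}
\end{theorem}

\begin{proof}
Each of the $DM$ passes through the loop performs $O(KM)$ operations on subsets of $V$, and an evaluation of $\widehat Z_U$ performs $O(KM)$ inclusion tests. This gives the running times.

\emph{Sampling error.} Consider the pass $(d,i)$, and condition on the previous passes. By construction, $\widehat F^{(d-1)}_j(U\setminus N_i^{<j})=C_j\,\mathbb P(S_{j,1}\subset U)$. By independence,
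\begin{equation}\label{eq:mean}
(\Op_q\widehat F^{(d-1)})_i(U)=1+C\,\mathbb P(S_1\subset U),
\end{equation}
and $\widehat F_i^{(d)}(U)$ is the same expression with the probability replaced by an empirical frequency. If the algorithm has not rejected, then $C\leq3/\gamma$. By Hoeffding's inequality, the two quantities then differ by more than $\xi/2$ with probability at most $2\exp(-K\xi^2\gamma^2/18)$. Take a union bound over the $DM2^M$ triples $(d,i,U)$, and note that~\eqref{eq:mean} is at least $1$. With probability at least $1-\delta$, every completed iteration satisfies
\begin{equation}\label{eq:good}
e^{-\xi}\,\Op_q\widehat F^{(d-1)}\leq\widehat F^{(d)}\leq e^{\xi}\,\Op_q\widehat F^{(d-1)} .
\end{equation}
We assume from now on that this event holds.

\emph{Comparison with exact iterates.} Let $\beta=M\xi\leq\gamma/4$. For every iteration $d$ that is started,
\begin{equation}\label{eq:sandwich}
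F^{(d)}[e^{-\beta}q]\leq\Op_q\widehat F^{(d-1)}\leq F^{(d)}[e^{\beta}q].
\end{equation}
This is clear for $d=1$. If it holds for $d$, then $\widehat F^{(d)}\leq e^\xi F^{(d)}[e^\beta q]$ by~\eqref{eq:good}. The product defining $\Op_q$ has at most $M$ factors, so $\Op_q\widehat F^{(d)}\leq\Op_{e^\beta q}F^{(d)}[e^\beta q]=F^{(d+1)}[e^\beta q]$. The lower bound is obtained in the same way.

\emph{Proof of (a).} By~\eqref{eq:mean} with $U=V$, \eqref{eq:sandwich} and Lemma~\ref{lem:ratio}(a,c), we always have $1+C\leq F_i[e^\beta q](V)\leq3/\gamma$. Hence the algorithm does not reject.

Fix $i$ and $U$, and let $h(s)=F_i[e^sq](U)$ for $s\leq\gamma/2$. By Lemma~\ref{lem:ratio}, $h(s)=\sum_kc_ke^{ks}$ with $c_k\geq0$, and $1\leq h\leq3/\gamma$. By convexity, $0\leq h'(s)\leq12/\gamma^2$ for $s\leq\gamma/4$. Setting $\omega=\gamma/(10M)$, we get
\[
|h(\pm\beta)-h(0)|\leq\frac{12\beta}{\gamma^2}=\omega,\qquad
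h(-\beta)-F_i^{(D)}[e^{-\beta}q](U)\leq\sum_{k>D}c_k\leq\frac3\gamma\,e^{-\gamma D/2}\leq\omega .
\]
Together with~\eqref{eq:good} and~\eqref{eq:sandwich}, this yields $e^{-\xi}(h(0)-2\omega)\leq\widehat F_i^{(D)}(U)\leq e^\xi(h(0)+\omega)$. Since $h(0)\geq1$,
\[
\big|\log\widehat F_i^{(D)}(U)-\log F_i[q](U)\big|\leq\xi+4\omega\leq\gamma/M .
\]
The claim follows from~\eqref{eq:tel} with $W=V$.

\emph{Proof of (b).} Suppose that the algorithm does not reject, and let $p=e^{-\beta}q$. By~\eqref{eq:mean} and~\eqref{eq:sandwich}, $F^{(D)}[p]\leq3/\gamma$. Let $H$ be the pointwise geometric mean of $F^{(0)}[p],\dots,F^{(D-1)}[p]$, and let $\lambda=(3/\gamma)^{1/D}$. H\"older's inequality, in the form $1+\prod_du_d^{1/D}\leq\prod_d(1+u_d)^{1/D}$, gives
\[
\Op_pH\leq\prod_{d=1}^D\big(F^{(d)}[p]\big)^{1/D}\leq\lambda H .
\]
Therefore $\Op_{\lambda^{-M}p}(\lambda H)\leq\Op_pH\leq\lambda H$, and $\lambda^{-M}p\in\Sh(G)$ by Lemma~\ref{lem:ratio}(d). By the choice of $D$ we have $\lambda^M\leq e^{\gamma/2}$, so $e^{-\gamma}q\in\Sh(G)$.
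\end{proof}

\section{Combining Shearer's region and sketches}\label{sec:agg}

\subsection{Fixed set of specialists: \textsc{LocalHedge}}

Theorem~\ref{thm:sketch} only requires an inverse polynomial distance to the boundary. We can create this distance at every step by discounting all the specialists, at a total cost of $\eps$. Let
\[
\gamma_t=\frac{\eps}{3t(t+1)},\qquad\delta_t=\frac{\delta}{t(t+1)} .
\]

\begin{algorithm}[ht]
\caption{\textsc{LocalHedge}: aggregation of specialists on an overlap graph}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} graph $G$, positive vector $\pi\in\Sh(G)$, and $\eta,\eps,\delta$.
\STATE \textbf{Initialization:} $p_1=\pi$.
\FOR{$t=1,2,\dots$}
\STATE Run \textsc{Sketch} on $(G,q,\gamma_t,\delta_t)$ with $q=e^{-\gamma_t}p_t$. (If it rejects, set $\widehat Z\equiv1$.)
\STATE Predict the average of $(x_{i,t})_{i\in A_t}$ with weights $w_i=q_i\,\widehat Z_{V\setminus N_i}$.
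\STATE Observe $y_t$, and set $p_{i,t+1}=e^{-3\gamma_t}\,r_{i,t}\,p_{i,t}$ for all $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
With probability at least $1-\delta$, \textsc{LocalHedge} satisfies, for all $i$ and $T$,
\begin{equation}\label{eq:local}
R_{i,T}\leq\frac1\eta\Big(\log\frac1{\pi_i}+\eps\Big).
\end{equation}
Its running time at step $t$ is polynomial in $M$, $t$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Since $\sum_t\delta_t=\delta$, with probability at least $1-\delta$ the conclusion of Theorem~\ref{thm:sketch} holds at every step. On this event, if $p_t\in\Sh(G)$, then~\eqref{eq:exp} and Proposition~\ref{prop:step} give $p_{t+1}\in\Sh(G)$. As $\sum_t3\gamma_t=\eps$, we obtain $e^{-\eps}\pi_ie^{\eta R_{i,T}}\leq p_{i,T+1}<1$.
\end{proof}

The accuracy required by \textsc{LocalHedge} increases with $t$, because errors add up over the steps. A more careful use of \textsc{Sketch}, described in Appendix~\ref{ap:time}, avoids this.

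\begin{theorem}\label{thm:time}
The guarantee~\eqref{eq:local}, with the same probability, can also be obtained in time polynomial in $M$, $1/\eps$, $1/\min_i\pi_i$ and $\log(t/\delta)$ at step $t$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Given only $G$, $\eta$, $\eps$ and $\delta$, one can achieve~\eqref{eq:fixed} with probability at least $1-\delta$, in time polynomial in $M$, $1/\eps$ and $\log(t/\delta)$ at step $t$.
\end{corollary}

\begin{proof}
Let $\gamma=\eps/6$, and recall that $1/(eM)\leq p^*(G)\leq1$. Run \textsc{Sketch} on the vectors $z\one$ for $z=1,e^{-\gamma},e^{-2\gamma},\dots$, down to $1/(e^2M)$, with total failure probability $\delta/2$. Let $z$ be the first value that is not rejected. Theorem~\ref{thm:sketch}(a) gives $z\geq e^{-2\gamma}p^*(G)$, and Theorem~\ref{thm:sketch}(b) gives $\pi:=e^{-\gamma}z\one\in\Sh(G)$. Now apply Theorem~\ref{thm:time} with $\eps/2$ and $\delta/2$.
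\end{proof}

\begin{rem}[Tracking]
A specialist may itself be a tracking algorithm of \citet{mm}, run only on the rounds that fall in some region. Their bounds then hold in all regions simultaneously, with the local number of rounds and of experts, at the additional cost~\eqref{eq:fixed}.
\end{rem}

\begin{rem}[Bounded convex losses]
Let the loss be convex with values in $[0,1]$, and fix rates $\eta_i\in(0,1/2]$. As in \citet{gsv}, predict with the weights $\eta_iw_i$ and use $r_{i,t}=1+\eta_i(\ell_t-\ell_{i,t})$ for $i\in A_t$. The inequality in~\eqref{eq:exp} follows from Jensen's inequality, so the proof of Theorem~\ref{thm:local} applies. Since $\log(1+z)\geq z-z^2$ for $z\geq-1/2$, a specialist that is active $T_i$ times has regret at most $(\log(1/\pi_i)+\eps)/\eta_i+\eta_iT_i$. With tuned rates, this is $O(\sqrt{T_i\log(\Delta+2)})$.
\end{rem}

\begin{rem}[A one-pass local lemma]
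Consider events $E_i$ determined by finitely many independent finite-valued variables, and let $G$ join the events that share a variable. Assume that $p_1=(e^\eps\,\mathbb P(E_i))_i\in\Sh(G)$. Fixing a variable multiplies the conditional probabilities of a clique of events by factors $r_i$ of mean $1$, so some value satisfies $\sum_iw_ir_i\leq\sum_iw_i$. Choosing such a value at each step keeps $p_t$ in $\Sh(G)$, and no $E_i$ occurs in the end. Given access to the conditional probabilities, the variables can thus be assigned irrevocably, in an order chosen by an adversary, in randomized polynomial time.
\end{rem}

\subsection{Growing set of specialists: \textsc{GrowingLocalHedge}}

We now number the experts by order of arrival, and denote by $M_t$ their number at step $t$. On entry, expert $i$ reveals the set $O_i\subset\{1,\dots,i-1\}$ of its earlier neighbors, together with an upper bound $a_i$ on the size of the independent subsets of $O_i$. The choice $a_i=|O_i|$ is always valid. Each $A_t$ is a clique of the current graph.

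Algorithm \textsc{GrowingLocalHedge} starts with no experts, and runs \textsc{LocalHedge} on the current graph. When expert $i$ enters, it chooses $\theta_i\in(0,1)$ and updates the current vector $p$ by
\begin{equation}\label{eq:entry}
p_i\leftarrow e^{-\eps}\theta_i^{a_i},\qquad p_j\leftarrow(1-\theta_i)\,p_j\quad(j\in O_i).
\end{equation}
This is a local version of the entry rule of the algorithm FreshMarkovHedge of \citet{mm}: only the neighbors of the newcomer give up weight.

\begin{theorem}\label{thm:growing}
With probability at least $1-\delta$, \textsc{GrowingLocalHedge} satisfies, for all $T$ and $i\leq M_T$,
\begin{equation}\label{eq:glocal}
R_{i,T}\leq\frac1\eta\bigg(a_i\log\frac1{\theta_i}+\sum_{j\leq M_T\,:\,i\in O_j}\log\frac1{1-\theta_j}+2\eps\bigg).
\end{equation}
Its running time at step $t$ is polynomial in $M_t$, $t$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
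We check that~\eqref{eq:entry} maps Shearer's region of the old graph into that of the new one. Let $p$ and $p'$ be the vectors before and after the update, and let $U\subset\{1,\dots,i-1\}$. Let $h(z)$ be the value of $Z_U$ when the coordinates of $p$ in $O_i$ are multiplied by $z$. Then $Z_U(p')=h(1-\theta_i)>0$ by Lemma~\ref{lem:basic}(b), and $h(0)=Z_{U\setminus O_i}(p)>0$. The polynomial $h$ has degree at most $a_i$, and by Lemma~\ref{lem:ratio}(b) its complex roots $z_k$ satisfy $|z_k|>1$. Hence
\[
h(1-\theta_i)=h(0)\prod_k\Big|1-\frac{1-\theta_i}{z_k}\Big|\geq\theta_i^{a_i}h(0).
\]
By~\eqref{eq:clique}, $Z_{U\cup\{i\}}(p')=h(1-\theta_i)-e^{-\eps}\theta_i^{a_i}h(0)>0$, as required.

As in Theorem~\ref{thm:local}, with probability at least $1-\delta$ the vector $p$ therefore never leaves the region. After step $T$, its $i$-th coordinate is less than $1$, and at least $e^{-2\eps}\theta_i^{a_i}e^{\eta R_{i,T}}\prod_{j\leq M_T:\,i\in O_j}(1-\theta_j)$.
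\end{proof}

We mention three instances of this bound.
\begin{itemize}
\item Taking $a_i=a$ and $\theta_i=a/(a+b)$ gives~\eqref{eq:growing}.
\item If all experts overlap, take $a_1=0$ and, for $i\geq2$, $a_i=1$ and $\theta_i=\pi_i/\sum_{j\leq i}\pi_j$. The sum in~\eqref{eq:glocal} telescopes. Up to $2\eps/\eta$, we recover the bound $\frac1\eta\log(\sum_{j\leq M_T}\pi_j/\pi_i)$ of \citet{mm} for unnormalized priors.
\item If each expert covers a ball of radius $1$ in $\R^k$, comparing volumes shows that one can take $a=3^k$. In fixed dimension, the regret is logarithmic in the number of balls that meet a given one.
\end{itemize}

\paragraph{Conclusion.}
A specialist need only pay for its actual competitors, and the optimal price can be reached in polynomial time, whether the overlaps are known in advance or revealed as experts arrive. Our algorithms are randomized, and their exponents are far too large for practical use; we have not tried to reduce them. For a growing ensemble, the cost of a step also increases polynomially with time. It remains open whether \textsc{Sketch} can be derandomized, and how close to the minimax regret one can get in linear time per step.

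\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:ratio}}\label{ap:facts}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We have $Z_{\{i\}}(p)=1-p_i$, and~\eqref{eq:clique} with $A=\{i\}$ gives $Z_U(p)\leq Z_{U\setminus\{i\}}(p)$.

(b) Write $p'_i=s_ip_i$ with $s_i\in[0,1]$, and let the random set $W$ contain each $i$ independently with probability $s_i$. Then $Z_U(p')=\mathbb E\,Z_{U\cap W}(p)>0$.

(c) The region is relatively open in $\R_+^M$, so there is a first point outside it. At that point, (a) and continuity give $0\leq Z_V\leq Z_U$ for all $U$, and some $Z_U$ vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
(a) Since $Z_U(0)=1$, each $F_i[p](U)$ is a formal power series in $p$ with constant term $1$, and $F=\Op_pF$ holds formally. Because of the factor $p_i$ in $\Op_p$, agreement of $F$ and $F^{(d-1)}$ up to degree $d-1$ implies agreement of $F$ and $F^{(d)}$ up to degree $d$. In particular, the coefficients of $F$ are nonnegative.

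Let $p\in\Sh(G)$. Then $F[p]\geq1$ by Lemma~\ref{lem:basic}(a), so $F^{(d)}[p]\leq F[p]$ by induction. The sum of the terms of degree at most $d$ is at most $F^{(d)}[p]$, so the series converges. The formal identity $Z_U\cdot F_i(U)=Z_{U\setminus\{i\}}$ shows that its sum is $F_i[p](U)$. It follows that $F^{(d)}[p]\to F[p]$.

(b) By induction, each $F_i^{(d)}[p](U)$ is nondecreasing in $U$. Hence so are its limit and the product~\eqref{eq:tel}. By (a) and~\eqref{eq:tel} with $W=V$, the series of $1/Z_U$ converges absolutely when $|z_i|\leq p_i$ for all $i$. Its product with $Z_U(z)$ equals $1$, so $Z_U(z)\neq0$.

(c) We may assume that $i\in U$. Multiplying only the coordinate $p_i$ by $e^{\gamma/2}$ gives a vector of $\Sh(G)$, so $p_iZ_{U\setminus N_i}(p)<e^{-\gamma/2}Z_{U\setminus\{i\}}(p)$. Thus $1/F_i[p](U)>1-e^{-\gamma/2}\geq\gamma/3$.

(d) By induction, $F^{(d)}[sp]\leq H$ for all $d$ and all $s\in[0,1]$. Whenever $sp\in\Sh(G)$, (a) and~\eqref{eq:tel} then give $Z_V(sp)\geq(\max H)^{-M}$. By continuity and Lemma~\ref{lem:basic}(c), the segment from $0$ to $p$ cannot leave $\Sh(G)$. For the last claim, take $H=1+1/(\Delta+1)$ and $p_i=1/(e(\Delta+1))$.
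\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{ap:time}

We divide time into epochs. During an epoch, the learner follows the gradient of one fixed quadratic function, so that errors do not add up over the steps. A slightly smaller learning rate leaves a second-order gain, which pays for the error when the epoch ends.

Let $\pi_*=\min_i\pi_i$, write $\|\cdot\|$ for the Euclidean norm, and set
\[
\sigma=\frac{\eps\pi_*}2,\qquad\Lambda=\frac{5M}{\eps\pi_*},\qquad\kappa=\Lambda^{-5},\qquad\rho=\Lambda^{-11}.
\]
The state is now $p_{i,t}=e^{-\eps/2}\pi_i\exp(\eta R_{i,t-1}/(1+\sigma))$. It suffices to keep it in $\Sh(G)$. Indeed, $p_{i,T+1}<1$ gives $\eta R_{i,T}\leq(1+\sigma)(\log(1/\pi_i)+\eps/2)$, which implies~\eqref{eq:local} because $\pi_*(1+\log(1/\pi_*))\leq1$.

Define $\Phi(p)=\sum_iZ_{V\setminus N_i}(p)/Z_V(p)$. We show by induction that every epoch starts at a point $g\in\Sh(G)$ with $\Phi(g)\leq\Lambda$. This holds for $p_1$: by Lemma~\ref{lem:ratio}(c), the $i$-th term of $\Phi(p_1)$ is $(F_i[p_1](V)-1)/p_{i,1}\leq5/(\eps\pi_*)$.

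\paragraph{Local model.}
Fix such a point $g$. Let $m_i=Z_{V\setminus N_i}(g)/Z_V(g)\geq1$, so that $\sum_im_i\leq\Lambda$. Below, $I$ ranges over independent sets and $u^I=\prod_{i\in I}u_i$. Repeated use of Lemma~\ref{lem:ratio}(b) gives $Z_{U\setminus N_I}(g)\leq m^IZ_U(g)$. From the expansion $Z_U(g+u)=\sum_{I\subset U}(-1)^{|I|}u^IZ_{U\setminus N_I}(g)$, we deduce that
\begin{equation}\label{eq:near}
\Big|\frac{Z_U(g+u)}{Z_U(g)}-1\Big|\leq e^{\Lambda\|u\|_\infty}-1\leq\frac12\qquad\text{if }\|u\|_\infty\leq\frac1{3\Lambda}.
\end{equation}
Consider the polynomial
\[
P(u)=\frac{\sum_iZ_{V\setminus N_i}(g+u)-\Phi(g)\,Z_V(g+u)}{Z_V(g)}=\sum_{I\neq\emptyset}c_I\,u^I .
\]
If $g+u\in\Sh(G)$ and $P(u)\leq0$, then $\Phi(g+u)\leq\Phi(g)$. The coefficients are
\[
c_I=(-1)^{|I|}\bigg(\sum_{i\notin N_I}\frac{Z_{V\setminus N_{I\cup\{i\}}}(g)}{Z_V(g)}-\Phi(g)\,\frac{Z_{V\setminus N_I}(g)}{Z_V(g)}\bigg).
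\]
Both terms in parentheses lie in $[0,\Lambda m^I]$, so $|c_I|\leq\Lambda m^I$. Moreover, $c_{\{k\}}\geq m_k\sum_{i\in N_k}m_i\geq1$.

At the first step $t$ of the epoch, run \textsc{Sketch} on $g$ with accuracy $\gamma=\Lambda^{-27}$ and confidence $\delta_t$. By~\eqref{eq:near}, $e^\gamma g\in\Sh(G)$. We work on the event, of probability at least $1-\delta$, that all these runs succeed. Substituting $\widehat Z$ for $Z$ gives estimates $\widehat c_I$ for $|I|\leq2$, with error at most $2\Lambda^3(e^{4\gamma}-1)\leq\rho^2$. Let
\[
\widehat P(u)=\sum_{1\leq|I|\leq2}\widehat c_I\,u^I,\qquad E=P-\widehat P,\qquad\Psi(u)=\widehat P(u)+\kappa\|u\|^2 .
\]
The polynomials $P$, $\widehat P$ and $E$ vanish at $0$, and are affine in the coordinates of any clique. For $\|u\|\leq\rho$, the bound on $|c_I|$ gives
\[
|\partial_kP(u)-c_{\{k\}}|\leq\Lambda^2(e^{\Lambda\rho}-1)\leq2\Lambda^3\rho,\qquad
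|\partial_kE(u)|\leq2\rho^2+\Lambda^2(e^{\Lambda\rho}-1-\Lambda\rho)\leq2\Lambda^4\rho^2 .
\]
Since $\Lambda\geq5M$, it follows that
\begin{equation}\label{eq:grad}
\|\nabla E(u)\|\leq\frac{\kappa\rho}2\quad\text{and}\quad\frac12\leq\partial_k\Psi(u)\leq2\Lambda^2\qquad\text{for }\|u\|\leq\rho .
\end{equation}

\paragraph{One step.}
The epoch lasts as long as $u=p_t-g$ satisfies $\|u\|\leq\rho$. During this time $p_t\in\Sh(G)$ by~\eqref{eq:near}, and the learner predicts with the weights $w_i=p_{i,t}\,\partial_i\Psi(u)$.

Drop the index $t$. Let $s_i=r_i^{1/(1+\sigma)}$, and let $v_i=p_i(s_i-1)$ be the increment of the state; it vanishes outside $A_t$. By~\eqref{eq:exp} and~\eqref{eq:grad}, $p_ir_i\leq4M\Lambda^2$, so $p_i\max(1,s_i)\leq\Lambda^3$. Taylor's formula gives
\[
s^{1+\sigma}-1\geq(1+\sigma)\Big(s-1+\frac{\sigma(s-1)^2}{2\max(1,s)}\Big)\qquad(s>0).
\]
Hence $p_i(r_i-1)\geq(1+\sigma)(v_i+\sigma v_i^2/(2\Lambda^3))$. We multiply by $\partial_i\Psi(u)$, sum over $i\in A_t$ and use~\eqref{eq:exp}:
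\[
\nabla\Psi(u)\cdot v\leq-\frac{\sigma}{4\Lambda^3}\|v\|^2\leq-2\kappa\|v\|^2 .
\]
As $\widehat P$ is affine on cliques, $\Psi(u+v)=\Psi(u)+\nabla\Psi(u)\cdot v+\kappa\|v\|^2\leq\Psi(u)-\kappa\|v\|^2$. In particular, $\Psi\leq\Psi(0)=0$ throughout the epoch.

\paragraph{End of an epoch.}
Suppose that $\|u\|\leq\rho<\|u+v\|$. By~\eqref{eq:grad}, $E(u+v)=E(u)+\nabla E(u)\cdot v\leq\frac{\kappa\rho}2(\rho+\|v\|)$. Therefore
\[
P(u+v)=\Psi(u+v)-\kappa\|u+v\|^2+E(u+v)\leq-\kappa\|v\|^2-\kappa\rho^2+\frac{\kappa\rho}2(\rho+\|v\|)\leq0 .
\]
Also $P(u)\leq\Psi(u)+E(u)<1/2$, so $P<1/2$ on the segment from $u$ to $u+v$.

Suppose that the segment from $g+u$ to $g+u+v$ leaves $\Sh(G)$, and pick $k\in A_t$. At the first point outside, Lemma~\ref{lem:basic}(c) gives $P\geq Z_{V\setminus N_k}/Z_V(g)$. But $Z_{V\setminus N_k}$ is constant on the segment, and by~\eqref{eq:near} it is at least $Z_{V\setminus N_k}(g)/2\geq Z_V(g)/2$. This contradicts $P<1/2$. The next epoch thus starts at a point of $\Sh(G)$ where $\Phi\leq\Phi(g)\leq\Lambda$, which completes the induction.

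Each step makes at most one call to \textsc{Sketch}, with $1/\gamma=\Lambda^{27}$. This gives the running time.\qed

\section{Lower bounds and optimality}\label{ap:opt}

We use the logarithmic loss on $\{0,1\}$, with predictions in $(0,1)$. Fix a small $\zeta>0$. In a \emph{duel} between two neighbors $i$ and $j$, only these two are active; $i$ gives probability $e^{-\zeta}$ to the outcome $0$, and $j$ gives probability $e^{-\zeta}$ to the outcome $1$. After seeing the learner's prediction, the environment chooses the outc, and thereby the winner. If the learner gave probability $v$ to this outcome, the winner \emph{scores} $\log(1/v)$. The regret against an undefeated expert is its total score, minus $\zeta$ per duel. The bounds below hold for every realization of the learner's randomness.

\paragraph{Fixed set of specialists.}
The following is a sequential counterpart of the converse part of the theorem of \citet{shearer}.

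\begin{proposition}\label{prop:lb1}
Let $\pi\notin\Sh(G)$ be a positive vector. Against any learner, the environment can force $R_{i,T}\geq\log(1/\pi_i)-\eps$ for some $i$ and some $0\leq T<M$.
\end{proposition}

\begin{proof}
Start with $q=\pi$ and a set $U$ such that $Z_U(q)\leq0$. As long as $U$ contains two neighbors $i$ and $j$, stage a duel between them, and let $v$ be the probability that the learner gives to $0$. The function $Z_U$ is affine in $(q_i,q_j)$, and
\[
(q_i,q_j)=v\,\Big(\frac{q_i}v,\,0\Big)+(1-v)\Big(0,\,\frac{q_j}{1-v}\Big).
\]
Hence $Z_U\leq0$ at one of these two points. Move $q$ to that point, let the corresponding expert win, and remove the loser from $U$.

After fewer than $M$ duels, $U$ is independent, and $\prod_{i\in U}(1-q_i)=Z_U(q)\leq0$. Some undefeated expert therefore has $q_i\geq1$, and its score is $\log(q_i/\pi_i)\geq\log(1/\pi_i)$. It remains to take $\zeta=\eps/M$.
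\end{proof}

Applied to $\pi=p^*(G)\one$, this shows that the first bound in~\eqref{eq:fixed} is optimal for every graph. More generally, if some strategy guarantees $R_{i,T}\leq B_i$ for all $i$ and $T$, then $(e^{-B_i-\eps})_i\in\Sh(G)$ for every $\eps$. Theorem~\ref{thm:local} then matches that strategy up to $2\eps$.

\begin{rem}\label{rem:path}
On the path $1,\dots,M$, let $i+1$ win a duel against $i$, for $i=1,\dots,M-1$ in this order. As $\zeta\to0$, the usual specialist algorithm with uniform prior gives expert $i$ a weight $i$ times that of $i+1$ when they meet. Its regret against expert $M$ tends to $\log M$, whereas~\eqref{eq:fixed} is at most $\log(3e)+\eps$.
\end{rem}

\paragraph{Growing set of specialists.}
For integers $a,b\geq1$, let
\[
h^*=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)=\min_{0<\theta<1}\Big(a\log\frac1\theta+b\log\frac1{1-\theta}\Big).
\]

\begin{proposition}\label{prop:lb2}
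Against any learner, the environment can force a regret of at least $h^*-2\eps$ against some expert, using finitely many experts, each with at most $a$ earlier and $b$ later neighbors.
\end{proposition}

\begin{proof}
Each expert will take part in at most $a+b$ duels. With $\zeta=\eps/(a+b)$, it therefore suffices to obtain an undefeated expert of score at least $h^*-\eps$. The environment stops as soon as this happens, and every claim below is understood to hold unless it has stopped.

An expert has \emph{type} $(r,k)$ if it is undefeated, has score at least $r$, and has at most $k$ later neighbors. Our procedures only involve experts that they create, so they can be repeated at will. A new isolated expert has type $(0,0)$. Given a procedure that produces type $(r,0)$, with $r\geq0$, we construct one that produces type $(r+\eps,0)$. Iterating this construction finitely many times proves the result.

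Define $\theta$ by $a\log(1/\theta)=r+\eps$, and let $s=\log(1/(1-\theta))$. We show by induction on $k\leq b$ that the environment can produce an expert of type either $(r+\eps,0)$ or $(r+ks,k)$. The case $k=0$ is our assumption.

For $k<b$, run the procedure for $k$ up to $a$ times. If type $(r+\eps,0)$ appears, we are done. Otherwise we have $a$ distinct experts of type $(r+ks,k)$. Introduce a new expert adjacent to exactly these, and let it meet them in turn.
\begin{itemize}
\item If the learner gives probability more than $\theta$ to the newcomer's outcome, let the older expert win. It then has type $(r+(k+1)s,k+1)$, and we are done.
\item Otherwise, let the newcomer win. It scores at least $\log(1/\theta)$, so after $a$ such wins it has type $(r+\eps,0)$.
\end{itemize}
This completes the induction. For $k=b$, the second type has score at least $r+bs\geq h^*-\eps$, in which case the environment has stopped. Hence the procedure for $k=b$ produces type $(r+\eps,0)$.
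\end{proof}

For $a=b$, the final graph has degrees at most $\Delta=2a$, and $h^*=\Delta\log2$. Comparing with~\eqref{eq:fixed}, not knowing the future experts can thus raise the minimax regret from $\log\Delta+O(1)$ to $\Delta\log2$.

\end{document}
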